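# Piecewise posterior normality for multiparameter problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs of posterior normality usually combine continuity of the observed information with a condition on the tails of the likelihood. We ask what survives if the tail condition is deleted and continuity is required only in posterior mean. For a $C^2$ loglikelihood and a $C^1$ prior supported inside the parameter space, the space splits into cells on which the posterior is nearly normal. The mean total variation error is at most 30 times the posterior mean of two standardized quantities: the change in information, in Frobenius norm, and the prior score. This holds in every dimension and for any number of modes. For a concave loglikelihood one cell suffices, with another absolute constant. The proof uses a Stein identity whose centre moves with the parameter. For $t$ i.i.d. observations and $k$ parameters, under moment conditions on the score, the Hessian and the prior, the error averaged over the prior is $O(k/\sqrt t)$ without any identifiability assumption. This rate is optimal.

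*Keywords:* Multimodal posterior; Posterior normality; Statistical curvature; Stein's identity; Total variation

## 1. Introduction

Theorems on asymptotic posterior normality, from Walker (1969) to Heyde and Johnstone (1979) and Sweeting (1992), rest on three kinds of assumption. The information must grow, it must be nearly constant close to the maximum likelihood estimator (MLE), and the likelihood must be negligible elsewhere. The last assumption is generally the hardest to verify, and it is false when the posterior has several comparable modes.

For one parameter, Weng (2003) used Stein's identity to bound the error by the posterior mean of a relative change in information, plus a prior term. The key fact is that $zUh(z)$ is bounded, where $Uh$ solves Stein's equation for a bounded $h$. Weng and Tsai (2008, Section 5) observed that this step fails for several parameters because of the cross terms $z_i(Uh)_j(z)$, and they worked with separate local and tail conditions. Their remark suggests a question that we have not seen asked. *If we know only that the observed information is nearly constant in posterior mean, what does the posterior look like?*

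We show that it is normal piece by piece, with an error bound that is linear and free of the dimension (Theorem 4.1 and Corollary 4.1). The cross terms disappear when Stein's identity is centred at one Newton step from the current parameter value instead of at the MLE. A tail condition is then needed only to single out one piece. Theorem 4.2 gives a necessary and sufficient condition for this, and shows that concavity of the loglikelihood is enough.

The bound involves the likelihood at one parameter value at a time. Its average over the prior therefore depends only on moments taken at the true parameter (Theorem 4.3). This gives finite-sample results with no supremum over a neighbourhood, no consistent estimator and no identifiability assumption. These averaged results make no assertion at an individual parameter value.

Section 2 sets up the model, Section 3 contains the identity and two lemmas, and Section 4 proves the main results. Section 5 compares them with earlier work. Section 6 treats nonlinear regression, exponential families, and a lifetime model in which the bounds are attained up to constants.

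## 2. The model

The data $X_t$ have loglikelihood $\ell_t(\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^k$. The prior density is $\xi$. Throughout we assume the following.

(L) For every data set, $\ell_t$ is finite and $C^2$ on $\Theta$.

(P) $\xi$ is $C^1$ on $\mathbb R^k$, and its closed support, which need not be compact, lies in $\Theta$.

Whenever it exists, the posterior $p\propto \xi e^{\ell_t}$ is a $C^1$ density on $\mathbb R^k$. We write $E$ for expectation with the data fixed and $\theta\sim p$, $E_\theta$ for expectation over the data at $\theta$, and $\bar E=\int E_\theta(\cdot)\,\xi(\theta)\,d\theta$. The vector $G$ is standard normal and independent of everything else.

For a vector, matrix or array, $|\cdot|$ is the root sum of squares of the entries, and $\|\cdot\|$ is the spectral norm. Total variation distance, with values in $[0,1]$, is denoted by TV. All normal laws are nondegenerate, and $C,c$ denote positive absolute constants.

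For a countable Borel partition $\{D_i\}$ of $\mathbb R^k$, let $w_i=\int_{D_i}p$ and $p_i=p1_{D_i}/w_i$, ignoring cells with $w_i=0$. Given normal laws $N_i$ with densities $\phi_i$, put $\eta_i=\mathrm{TV}(p_i,N_i)$. Define

$$\Delta(p)=\inf\sum_i w_i\eta_i,\qquad \Delta_1(p)=\inf_{N\text{ normal}}\mathrm{TV}(p,N),\tag{1}$$

where the first infimum is over partitions and normal laws. We call $p$ *piecewise normal* to within $\Delta(p)$. Both functionals are Lipschitz in total variation, so they are measurable functions of the data.

Every density can be approximated by normal mixtures. Smallness of $\Delta$ is a much stronger property, because the $p_i$ are mutually singular and hence

$$\mathrm{TV}(N_i,N_j)\ge 1-\eta_i-\eta_j,\qquad i\ne j.\tag{2}$$

## 3. Preliminary results

In this section $p$ is any $C^1$ density on $\mathbb R^k$ with closed support in $\Theta$. A *frame* assigns to each $\theta\in\Theta$ a normal law $N_\theta=N(m(\theta),\Sigma(\theta))$ with density $\phi_\theta$, where $m$ and $\Sigma$ are $C^1$ and

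$$E\{\|\Sigma\|^{1/2}/(1+|\theta|)\}<\infty .$$

The last condition is automatic if $\Sigma$ is constant or $p$ has compact support.

Write $\Sigma=LL'$ with $L$ measurable, and let $\partial_{L_c}$ denote differentiation along the $c$th column of $L$. With $(\operatorname{div}\Sigma)_a=\sum_c\partial\Sigma_{ac}/\partial\theta_c$, put

$$r=L^{-1}(\theta-m+\Sigma\nabla\log p+\operatorname{div}\Sigma),\quad A_{ac}=(L^{-1}\partial_{L_c}m)_a,\quad S_{abc}=\{L^{-1}(\partial_{L_c}\Sigma)L'^{-1}\}_{ab}.$$

The *defect* of the frame is

$$\delta=E(|r|+|A|+|S|).\tag{3}$$

It does not depend on the choice of $L$. We assume $\delta<\infty$, since otherwise the bounds below are trivial.

Let $H_j$ be the Hermite arrays, defined by $\nabla^j\phi=(-1)^jH_j\phi$ for the standard normal density $\phi$. For a fixed array $T$, the variable $\langle T,H_j(G)\rangle$ has mean zero and variance at most $j!\,|T|^2$. For $0\le\rho<1$, put $\sigma=(1-\rho^2)^{1/2}$ and

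$$Y_\rho=\rho\theta+(1-\rho)m+\sigma LG,\qquad W_\rho=\frac{r'G}{\sigma}+\frac{\langle A,H_2(G)\rangle}{1+\rho}+\frac{\langle S,H_3(G)\rangle}{2\sigma}.$$

Given $\theta$, the vector $Y_0$ has law $N_\theta$, and $Y_\rho\to\theta$ as $\rho\to1$.

**Proposition 3.1** (Stein's identity with a moving centre). *Let $h:\Theta\times\mathbb R^k\to[0,1]$ be Borel, continuous in $y$ at $y=\theta$, and locally Lipschitz in $\theta$ uniformly in $y$. Suppose that $|\nabla_\theta h(\theta,y)'Lg|\le\Lambda(\theta,g)$ for all $g$, wherever $p(\theta)>0$ and the gradient exists, and that $E\Lambda(\theta,G)<\infty$. Then*

$$Eh(\theta,\theta)-Eh(\theta,Y_0)=\int_0^1E\{h(\theta,Y_\rho)W_\rho+\sigma^{-1}\nabla_\theta h(\theta,Y_\rho)'LG\}\,d\rho .\tag{4}$$

*Consequently*

$$|Eh(\theta,\theta)-Eh(\theta,Y_0)|\le E(0.79|r|+0.5|A|+0.97|S|)+\tfrac\pi2E\Lambda(\theta,G).\tag{5}$$

**Proof.** Let $K(\rho,\theta,y)$ be the density of $Y_\rho$ given $\theta$. It is normal with mean $\mu=\rho\theta+(1-\rho)m$ and covariance $\sigma^2\Sigma$. Let subscripts on $K$ denote derivatives in $y$, write $\partial_c=\partial/\partial\theta_c$, and sum over repeated indices. Differentiating a normal density in its mean and covariance gives

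$$\partial_\rho K=-(\theta-m)_aK_a-\rho\Sigma_{ab}K_{ab},$$

$$\partial_cK=-\rho K_c-(1-\rho)(\partial_cm_a)K_a+\tfrac12\sigma^2(\partial_c\Sigma_{ab})K_{ab}.$$

Differentiate the second formula in $y_d$ and substitute it in $\partial_c(p\Sigma_{cd}K_d)$. On subtracting from $p\,\partial_\rho K$, the terms $\rho\Sigma_{ab}K_{ab}$ cancel:

$$p\,\partial_\rho K-\partial_c(p\Sigma_{cd}K_d)=-p(Lr)_aK_a+(1-\rho)p\,\Sigma_{cd}(\partial_cm_a)K_{ad}-\tfrac12\sigma^2p\,\Sigma_{cd}(\partial_c\Sigma_{ab})K_{abd}.$$

Both sides vanish where $p=0$, since $\nabla p=0$ there. With $y=\mu+\sigma Lg$ we have $\nabla_y^jK=(-\sigma)^{-j}(L'^{-1})^{\otimes j}H_j(g)K$. The last display therefore becomes

$$p\,\partial_\rho K=-\operatorname{div}_\theta(pK\,Lg/\sigma)+pK\,W_\rho(\theta,g).\tag{6}$$

Multiply (6) by $\chi(\theta)h(\theta,y)$, where $\chi\in C_c^1(\mathbb R^k)$, and integrate over $\theta$, $y$ and $\rho\in[0,\rho_1]$ with $\rho_1<1$. The support of $\chi p$ is a compact subset of $\Theta$. On it, $K$ and the derivatives used are dominated by a Gaussian function of $y$. Integration by parts in $\theta$ gives

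$$E\{\chi h(\theta,Y_{\rho_1})\}-E\{\chi h(\theta,Y_0)\}=\int_0^{\rho_1}E\{\chi hW_\rho+\sigma^{-1}(\chi\nabla_\theta h+h\nabla\chi)'LG\}\,d\rho .$$

Take $\chi=\chi_0(\cdot/n)$ with $\chi_0=1$ near the origin, and let $n\to\infty$. Then $\nabla\chi\to0$ pointwise and $(1+|\theta|)|\nabla\chi|$ is bounded uniformly in $n$, so the term in $\nabla\chi$ vanishes by the frame condition. Letting $\rho_1\to1$ gives (4) by dominated convergence.

Since $W_\rho$ has mean zero given $\theta$, we have $|E(hW_\rho)|\le\frac12E|W_\rho|$. Now $\int_0^1\sigma^{-1}d\rho=\pi/2$ and $\int_0^1(1+\rho)^{-1}d\rho=\log2$. The coefficients of $|r|,|A|,|S|$ are thus at most $\pi/4$, $(\log 2)/\sqrt2$ and $\pi\sqrt6/8$, which gives (5). □

Put $d(\theta,y)=\mathrm{TV}(N_\theta,N_y)$ for $y\in\Theta$, and $d(\theta,y)=1$ otherwise. Define

$$R(\theta)=\int d(\theta,y)\,N_\theta(dy).$$

This is the risk of estimating the law $N_\theta$ by $N_y$ from a single draw $y$.

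**Lemma 3.1.** *The function $R$ is continuous, $ER\le1.6\,\delta$, and for all $x,\tilde x\in\Theta$,*

$$d(x,\tilde x)\{1-d(x,\tilde x)\}\le R(x)+R(\tilde x).\tag{7}$$

**Proof.** Continuity follows from $|R(x)-R(\tilde x)|\le2d(x,\tilde x)$.

The score of the family $N_\theta$ in the direction $Lg$ has variance $|Ag|^2+\frac12|Sg|^2$, where $(Sg)_{ab}=\sum_cS_{abc}g_c$. Total variation changes at a rate of at most half the standard deviation of the score. Hence Proposition 3.1 applies to $h=d$, with $\Lambda=\frac12(|Ag|^2+\frac12|Sg|^2)^{1/2}$. Since $E\Lambda\le\frac12E(|A|+|S|/\sqrt2)$ and $d(\theta,\theta)=0$, (5) gives $ER\le1.6\delta$.

Finally, (7) is the two-point bound of Le Cam (1973). Integrate $d(x,y)+d(\tilde x,y)\ge d(x,\tilde x)$ against $\min(\phi_x,\phi_{\tilde x})$, whose mass is $1-d(x,\tilde x)$. □

The next lemma says that a convex function cannot resemble two distant normal laws at once. Put $\beta=10^{-7}$. A normal law $N(\mu,\Omega)$ *fits* a function $V$ if, for some constant $c_0$,

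$$|V(y)-c_0-\tfrac12(y-\mu)'\Omega^{-1}(y-\mu)|\le\beta$$

on a set to which that law gives probability at least $1-\beta$.

**Lemma 3.2.** *If two normal laws fit the same convex function $V:\mathbb R^k\to(-\infty,\infty]$, their total variation distance is at most $1/2$.*

**Proof.** Suppose not, and let $c_1,c_2$ be the two constants. After an affine change of variables the laws are those of $G$ and $b+MG$, with $M$ diagonal and positive definite. Put

$$D=M-I_k,\qquad v^2=|b|^2+2|D|^2,\qquad G_s=G+s(b+DG).$$

Let $0<s\le1$ satisfy $sv\le1/4$. The numbers $u_j=(1+sD_{jj})^2-1$ then satisfy $\sum u_j^2\le0.16$. The likelihood ratio of $G_s$ to $G$ has second moment

$$\prod_j(1-u_j^2)^{-1/2}\exp\{s^2b_j^2/(1-u_j)\}\le0.84^{-1/2}e^{1/9.6}<2 .$$

If $v\le1/4$, the choice $s=1$ makes the total variation distance less than $1/2$. So $v>1/4$, and we fix $s=1/(4v)$.

The variable $Q=G'(b+DG)-\operatorname{tr}D$ has mean zero and variance $v^2$. By hypercontractivity for quadratic polynomials (Janson, 1997, Chapter 5), $EQ^4\le81v^4$. Hölder's inequality gives $E|Q|\ge v/9$. Thus

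$$v/18\le EQ_+\le v/36+v\,P(Q>v/36)^{1/2},$$

so $P(Q>v/36)\ge36^{-2}$.

Except with probability $2\beta+(2\beta)^{1/2}<36^{-2}$, the first quadratic approximation holds at $G$ and at $G_s$, and the second holds at $G_1$. Choose an outcome for which all three hold and $Q>v/36$. By convexity,

$$c_2-c_1+2\beta\ge V(G_1)-V(G)\ge\frac{V(G_s)-V(G)}s\ge G'(b+DG)-8\beta v>\operatorname{tr}D+\Big(\frac1{36}-8\beta\Big)v .$$

As $2\beta<8\beta v$, this gives $c_2-c_1>\operatorname{tr}(M-I_k)$. Exchanging the two laws gives $c_1-c_2>\operatorname{tr}(M^{-1}-I_k)$. Adding, we obtain $\operatorname{tr}(M+M^{-1}-2I_k)<0$, which is impossible. □

## 4. Main results

The first two theorems hold for any $p$ as in Section 3, and so for each data set.

**Theorem 4.1.** *Consider any frame, with defect $\delta$.*

(a) *The mixture $q=\int\phi_\theta\,p(\theta)\,d\theta$ satisfies $\mathrm{TV}(p,q)\le\delta$.*

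(b) *There are a countable Borel partition $\{D_i\}$ and points $x_i\in\Theta$ such that*

$$\sum_iw_i\,\mathrm{TV}(p_i,N_{x_i})\le30\,\delta,\qquad\sum_i\int_{D_i}d(\theta,x_i)\,p(\theta)\,d\theta\le15\,\delta.\tag{8}$$

*In particular, $\Delta(p)\le30\,\delta$.*

**Proof.** For (a), apply (5) to continuous functions of $y$ alone.

For (b), call $x\in\Theta$ good if $R(x)<1/9$. By (7), two good points satisfy either $d<1/3$ or $d>2/3$. In the first case we also have

$$d(x,\tilde x)\le\tfrac32\{R(x)+R(\tilde x)\}.$$

By the triangle inequality, $d<1/3$ is an equivalence relation on the good points. Its classes are open, so there are countably many.

Let $D_1,D_2,\dots$ be the classes of positive probability, and let $D_0$ be the rest of $\mathbb R^k$. Then $w_0\le9\int_{D_0}Rp$. Take any $x_0\in\Theta$. For $i\ge1$, choose $x_i\in D_i$ with $R(x_i)\le\int Rp_i$. This gives

$$\int_{D_i}d(\theta,x_i)\,p\le3\int_{D_i}Rp,\qquad i\ge1.\tag{9}$$

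The second sum in (8) is therefore at most $9ER\le15\delta$.

For the first sum, let $\phi_i=\phi_{x_i}$ and $q_j=\int_{D_j}\phi_\theta\,p(\theta)\,d\theta$. We have $w_i\mathrm{TV}(p_i,N_{x_i})=\int_{D_i}(p-w_i\phi_i)_+$. Split the integrand using

$$p-w_i\phi_i=(p-q)+(q_i-w_i\phi_i)+\sum_{j\ne i}q_j,$$

and sum over $i\ge1$.

The first terms contribute at most $\delta$, by (a). The second terms contribute at most $3\int_{D_0^c}Rp$, by (9). If $\theta\in D_j$ with $j\ge1$, then $d(\theta,y)>2/3$ on every other class, so $N_\theta$ gives those classes total mass at most $\frac32R(\theta)$. Hence the third terms contribute at most $w_0+\frac32\int_{D_0^c}Rp$.

The cell $D_0$ adds at most $w_0$. The total is at most $\delta+18ER\le30\delta$. □

We now ask when one cell is enough.

**Lemma 4.1.** *Take any partition and normal laws as in (1), and let $V$ be convex. Suppose that there are constants $c_i$ with*

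$$\int\min\{1,|V+\log\phi_i-c_i|\}\,dN_i\le\zeta_i ,$$

*and put $\zeta=\sum w_i(\eta_i+\zeta_i)$. Then for some $i$, both $1-w_i$ and $\mathrm{TV}(p,N_i)$ are at most $2\zeta/\beta^2$.*

**Proof.** We may assume $\zeta<\beta^2$. If $\eta_i+\zeta_i\le\beta^2$, then $N_i$ fits $V$ by Markov's inequality. By (2) and Lemma 3.2, at most one cell has this property. The cells without it have total weight at most $\zeta/\beta^2<1$. So exactly one cell has it, and for that cell $\mathrm{TV}(p,N_i)\le1-w_i+w_i\eta_i$. □

**Theorem 4.2.** *The following statements hold with an absolute constant $C$.*

(a) *If $p$ is log-concave, then $\Delta(p)\le\Delta_1(p)\le C\Delta(p)$.*

(b) *Let $p=fe^{-V}$, where $V$ is convex and $f\ge0$ is $C^1$ on $\mathbb R^k$. For every frame there is an $x\in\Theta$ with*

$$\mathrm{TV}(p,N_x)\le C(\delta+E|L'\nabla\log f|).$$

(c) *For every frame and every normal law $N$,*

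$$\mathrm{TV}(p,N)\le\delta+E\,\mathrm{TV}(N_\theta,N),\qquad E\,\mathrm{TV}(N_\theta,N)\le C\{\delta+\mathrm{TV}(p,N)\}.$$

**Proof.** Since $\min(1,|\log u|)\le2|u-1|$ for $u\ge0$, every nonnegative function $g$ satisfies

$$\int\min\{1,|\log g-\log\phi_i|\}\,dN_i\le2\int|g1_{D_i}-\phi_i|.\tag{10}$$

(a) Take any partition and normal laws, and let $V=-\log p$. By (10) with $g=p/w_i$, Lemma 4.1 applies with $\zeta_i=4\eta_i$. Now take the infimum.

(b) Use the cells of Theorem 4.1, and put $\delta_f=\delta+E|L'\nabla\log f|$. Apply (5) to

$$h(\theta,y)=\min\{1,|\log(f(y)+\lambda)-\log(f(\theta)+\lambda)|\},$$

with $\Lambda(\theta,g)=|g'L'\nabla\log f|$, and let $\lambda\downarrow0$. We obtain $ER_f\le2\delta_f$, where

$$R_f(\theta)=\int\min\{1,|\log f(y)-\log f(\theta)|\}\,N_\theta(dy).$$

In each cell choose $\tilde x_i$ with $p(\tilde x_i)>0$ at which $R_f+d(\cdot,x_i)$ is at most its mean under $p_i$. Where $f>0$ we have $V=\log f-\log p$. Together with (10), this shows that Lemma 4.1 applies with

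$$\zeta_i=4\eta_i+R_f(\tilde x_i)+d(\tilde x_i,x_i).$$

By (8), $\zeta\le C\delta_f$.

(c) The first inequality follows from Theorem 4.1(a). For the second, use the same cells. Let $\phi_N$ be the density of $N$ and take $V=-\log\phi_N$. By (10) with $g=\phi_N/w_i$, we may take

$$\zeta_i=4\eta_i+2w_i^{-1}\int_{D_i}|p-\phi_N|.$$

Then $\zeta\le150\delta+4\mathrm{TV}(p,N)$. For the cell given by Lemma 4.1, (8) yields

$$E\,\mathrm{TV}(N_\theta,N)\le(1-w_i)+15\delta+\mathrm{TV}(N_{x_i},p)+\mathrm{TV}(p,N),$$

and the result follows. □

We can now answer the question of Section 1. Let $\hat\theta_t$ be any statistic and $B_t$ any nonsingular matrix computed from the data. The usual choices are the MLE and a matrix with $B_t'B_t=-\nabla^2\ell_t(\hat\theta_t)$. Put

$$Z_t=B_t(\theta-\hat\theta_t),\qquad T_t=Z_t+B_t'^{-1}\nabla\ell_t(\theta),$$

$$\varepsilon_t=E\,|I_k+B_t'^{-1}\nabla^2\ell_t(\theta)B_t^{-1}|+E\,|B_t'^{-1}\nabla\log\xi(\theta)|.\tag{11}$$

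Below, $\mathcal L$ denotes a posterior law and $\Phi$ is the standard normal distribution function.

**Corollary 4.1.** *Under* (L) *and* (P), *the following hold for every data set for which the posterior exists.*

(a) *There are cells $D_i$ and vectors $a_i$ with*

$$\sum_iw_i\,\mathrm{TV}\{\mathcal L(Z_t\mid\theta\in D_i),N(a_i,I_k)\}\le30\,\varepsilon_t .$$

(b) *For each $u>0$, after cells of total weight at most $30\varepsilon_t/\Phi(-u/2)$ are discarded, the remaining $a_i$ are more than $u$ apart.*

(c) *If $\Theta$ is convex and $\ell_t$ is concave, then $\mathrm{TV}\{\mathcal L(Z_t),N(a,I_k)\}\le C\varepsilon_t$ for some vector $a$.*

(d) *Let $e_t=\mathrm{TV}\{\mathcal L(Z_t),N(0,I_k)\}$ and $\tau_t=E\min(1,|T_t|)$. Then $e_t\le\varepsilon_t+\tau_t$ and $\tau_t\le C(\varepsilon_t+e_t)$.*

**Proof.** Take $L=B_t^{-1}$ and the Newton step $m=\theta+\Sigma\nabla\ell_t(\theta)$. Then

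$$r=B_t'^{-1}\nabla\log\xi,\qquad A=I_k+B_t'^{-1}\nabla^2\ell_tB_t^{-1},\qquad S=0,$$

so $\delta=\varepsilon_t$. Part (a) is Theorem 4.1(b).

The distance between $N(a,I_k)$ and $N(b,I_k)$ is $1-2\Phi(-|a-b|/2)$. For (b), discard the cells with $\eta_i\ge\Phi(-u/2)$ and use (2). Part (c) is Theorem 4.2(b) with $f=\xi$.

Part (d) follows from Theorem 4.2(c). Indeed $B_t(m-\hat\theta_t)=T_t$, and $1-2\Phi(-u/2)$ lies between $\min(1,u)/3$ and $\min(1,u)$. □

Suppose that $\varepsilon_t\to0$ in probability at a true value $\theta_0$, with $k$ fixed or growing. Then the posterior is asymptotically piecewise normal. By (d), the classical conclusion $e_t\to0$ holds if and only if $T_t$ tends to zero in posterior probability.

Different modes may carry different information, and the moving covariance allows for this. Let $\mathcal I(\theta)=E_\theta(\nabla\ell_t\nabla\ell_t')$ and assume the following.

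(I) $\mathcal I$ is finite, positive definite and $C^1$ on $\Theta$, and $\int\|\mathcal I^{-1}\|^{1/2}(1+|\theta|)^{-1}\xi\,d\theta<\infty$.

Take $\Sigma=\mathcal I^{-1}$, so that $L$ and $S$ are nonrandom functions of $\theta$. Define

$$\gamma(\theta)=E_\theta|I_k+L'\nabla^2\ell_t(\theta)L|,\qquad(\operatorname{tr}S)_a=\sum_cS_{acc},$$

$$\bar\delta=\int\{\gamma+2|S|+|L'\nabla\log\xi+\operatorname{tr}S|\}\,\xi\,d\theta.\tag{12}$$

**Theorem 4.3.** *Under* (L), (P) *and* (I), *$\bar E\Delta(p)\le30\,\bar\delta$. If also $\Theta$ is convex and $\ell_t$ is concave, then*

$$\bar E\Delta_1(p)\le C\Big(\bar\delta+\int|L'\nabla\xi|\,d\theta\Big).$$

**Proof.** Use the scoring step $m=\theta+\Sigma\nabla\ell_t(\theta)$. By (I), this gives a frame for almost every data set. Since $L^{-1}\operatorname{div}\Sigma=\operatorname{tr}S$, we have

$$r=L'\nabla\log\xi+\operatorname{tr}S,\qquad A_{ac}=(I_k+L'\nabla^2\ell_tL)_{ac}+\sum_bS_{abc}(L'\nabla\ell_t)_b .$$

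Under $E_\theta$, the vector $L'\nabla\ell_t(\theta)$ has second-moment matrix $I_k$. The last matrix above therefore has mean squared norm $|S|^2$, and $E_\theta|A|\le\gamma+|S|$.

The data and a posterior draw have the same joint law as the data and the true parameter. Hence

$$\bar E\delta=\int E_\theta(|r|+|A|+|S|)\,\xi\,d\theta\le\bar\delta .$$

Now apply Theorems 4.1 and 4.2(b). □

For i.i.d. data, let $l$ and $J$ be the loglikelihood and information of one observation. Put $s=J^{-1/2}\nabla l$ and $H=J^{-1/2}\nabla^2l\,J^{-1/2}$.

**Corollary 4.2.** *Suppose that there are $t$ i.i.d. observations and that* (L), (P) *and* (I) *hold. Suppose that $E_\theta s=0$, $E_\theta H=-I_k$, and $J$ may be differentiated under the integral sign. Let $M(\theta)$ satisfy*

$$E_\theta|s|^4\le M^2k^2,\qquad E_\theta(\operatorname{tr}H)^2\le M^2k^2,\qquad\|E_\theta H^2\|\le M^2k.\tag{13}$$

*Then*

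$$\bar E\Delta(p)\le\frac{30}{\sqrt t}\int\{10\,kM\xi+|J^{-1/2}\nabla\xi|\}\,d\theta .$$

**Proof.** Take $L=(tJ)^{-1/2}$. Since $E_\theta|H|^2\le M^2k^2$, independence gives $\gamma\le Mk/\sqrt t$. Differentiating $J$ gives

$$S_{abc}=-t^{-1/2}E_\theta(H_{ac}s_b+s_aH_{bc}+s_as_bs_c).$$

The coordinates of $s$ are orthonormal. By Bessel's inequality each of the three arrays of expectations has norm at most $Mk$, so $|S|\le3Mk/\sqrt t$.

Next, $\operatorname{tr}S=-t^{-1/2}E_\theta(Hs+s\operatorname{tr}H+s|s|^2)$. Take the inner product with a unit vector and apply the Cauchy–Schwarz inequality with (13). Each of the three expectations has norm at most $Mk$, so $|\operatorname{tr}S|\le3Mk/\sqrt t$. Substitution in (12) completes the proof. □

Condition (13) holds if $E_\theta(u's)^4\le M^2$ and $E_\theta(u'Hv)^2\le M^2$ for all unit vectors $u,v$. When $\int M\xi$ is bounded and $\int|J^{-1/2}\nabla\xi|=O(k)$, piecewise normality on average follows from $k^2/t\to0$.

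## 5. Comparison with earlier work

Weng (2003) and Weng and Tsai (2008) use the version of Stein's identity due to Woodroofe (1989). Their argument corresponds to the constant frame $m=\hat\theta_t$, $L=B_t^{-1}$. There $A=S=0$ and $r=T_t+B_t'^{-1}\nabla\log\xi$, and our $T_t$ is their remainder $B_t'^{-1}\nabla u_t$. Corollary 4.1 makes this remainder the centre of the approximation, so that only its derivative enters the error.

The one-parameter inequality (23) of Weng and Tsai evaluates the information at a point between $\theta$ and $\hat\theta_t$, and so retains some knowledge of the tails. Our (11) evaluates it at $\theta$ alone. We do not claim that their conditions imply $\varepsilon_t\to0$, and their Theorems 4.2 and 4.3 admit priors that (P) excludes.

Both departures from the classical conclusion are necessary.

First, several cells may be needed. For the equal mixture $p$ of $N(-a,1)$ and $N(a,1)$,

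$$\varepsilon:=E|1+(\log p)''|=a^2e^{-a^2/2}\int\phi(x)\operatorname{sech}(ax)\,dx\sim a(\pi/2)^{1/2}e^{-a^2/2}$$

as $a\to\infty$. The centres are about $\{8\log(1/\varepsilon)\}^{1/2}$ apart. Corollary 4.1(b) guarantees any fixed fraction below one of this separation, at vanishing cost as $\varepsilon_t\to0$. The constant 8 is therefore optimal.

Second, a bound free of the dimension cannot keep the centre at the mode. Let $\theta=(u,v)\in\mathbb R\times\mathbb R^n$ and $p\propto e^{-V}$, where

$$V=\tfrac12u^2+\tfrac12e^{-2au}|v|^2,\qquad a=n^{-7/8}.$$

The mode is $0$ and $\nabla^2V(0)=I_{n+1}$. Under $p$, $u\sim N(an,1)$ and $v=e^{au}G$. Direct differentiation gives

$$\sup_{0\le s\le1}|\nabla^2V(s\theta)-I_{n+1}|\le e^{2a|u|}\big(2a^2|G|^2+4a|G|+2a|u|\sqrt n\big),$$

whose mean is $O(n^{-1/4})$. Yet $an\to\infty$, so $\mathrm{TV}\{p,N(0,I_{n+1})\}\to1$. Thus no choice of solution to Stein's equation yields a dimension-free form of their (23).

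The strongest general finite-sample bounds that we know for the Laplace approximation are those of Kasprzak et al. (2022), Katsevich (2023) and Katsevich and Spokoiny (2025). They require a unique maximizer, control the variation of the Hessian over a neighbourhood of it, and add terms for the mass outside. For generalized linear models and multinomial data, Katsevich (2023) reduced the requirement $k^3/t\to0$, found in Ghosal (2000) and later work, to $k^2/t\to0$, up to model-dependent factors.

Corollary 4.2 reaches $k^2/t\to0$ for general i.i.d. models from moments of two derivatives at the true parameter. Its conclusion is weaker in being piecewise and averaged over the prior. Egéa et al. (2026) study mixtures of Laplace approximations at finitely many modes under tail assumptions, whereas here the cells are produced by the theorem. Rosa (2026) applies Stein's method to semiparametric Bernstein–von Mises theorems.

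Several ingredients are borrowed. With constant $m$ and $\Sigma$, the path $Y_\rho$ is the Ornstein–Uhlenbeck interpolation of Barbour (1990) and Götze (1991). Normal approximation with a random mean or variance appears in Chatterjee (2010) and Nourdin et al. (2016). Pimentel (2022) uses Stein's method with test functions of two variables to prove asymptotic independence. Averaging over the prior to simplify an expansion follows Woodroofe (1989).

The closest structural result that we know is that of Eldan et al. (2020). They show that a small logarithmic Sobolev deficit forces a measure to be near a normal mixture in Wasserstein distance, with dimension-dependent constants and without disjoint components.

## 6. Examples

### 6.1. Nonlinear regression

Let $X=f(\theta)+e$, where $e\sim N(0,I_n)$ and $f:\Theta\to\mathbb R^n$ is $C^2$ with Jacobian of rank $k$. Let $\xi$ satisfy (P) and have compact support. The map $f$ need not be injective, and its image may come close to itself any number of times.

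Write $f_a=\partial_{L_a}f$, so that the $f_a$ are orthonormal, and let $f_{ac}$ be the second derivative of $f$ in the directions $L_a,L_c$. Put

$$\kappa_1^2=\sum_{a,c}|f_{ac}|^2,\qquad\kappa_2=\Big|\sum_cf_{cc}\Big|,\qquad\kappa^2=2\kappa_1^2+\kappa_2^2 .$$

Up to a factor depending only on $k$, $\kappa^2$ is the total nonlinearity of Beale (1960). Equivalently, it is proportional to the sum of the two mean square curvatures of Bates and Watts (1980).

We have $(I_k+L'\nabla^2\ell\,L)_{ac}=e'f_{ac}$ and $S_{abc}=-(f_{ac}'f_b+f_a'f_{bc})$. Hence $\gamma\le\kappa_1$ and $|S|\le2\kappa_1$. Also,

$$(\operatorname{tr}S)_a=-\partial_{L_a}\log\xi_J-f_a'\sum_cf_{cc},$$

where $\xi_J=(\det\mathcal I)^{1/2}$ is Jeffreys' prior. Since $5\kappa_1+\kappa_2\le4\kappa$, Theorem 4.3 gives

$$\bar E\Delta(p)\le30\int\{4\kappa+|L'\nabla\log(\xi/\xi_J)|\}\,\xi\,d\theta .$$

These curvatures were introduced as local diagnostics, but they bound the average error of piecewise normality for the whole posterior.

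For instance, observe $b\exp(\mathrm i\,u_j'\theta)$, $j=1,\dots,n$, with independent standard normal errors in the real and imaginary parts. Assume that $b>0$ is known and that the $u_j$ span $\mathbb R^k$. Then $\mathcal I=b^2\sum u_ju_j'$ is constant and $S=0$. With leverages $h_j=b^2u_j'\mathcal I^{-1}u_j$, (12) gives

$$\bar E\Delta(p)\le30\Big\{b^{-1}\Big(\sum_jh_j^2\Big)^{1/2}+\int|\mathcal I^{-1/2}\nabla\xi|\,d\theta\Big\}.$$

If the $u_j$ lie in a lattice, the likelihood is periodic and a diffuse prior produces arbitrarily many comparable modes. The bound does not depend on their number or position.

### 6.2. Exponential families

Take $t$ i.i.d. observations from a minimal exponential family with density $\exp\{\theta'x-\psi(\theta)\}$ and open natural parameter space. Let $\xi$ satisfy (P) and have compact support.

Here $\gamma=0$ and $S=-t^{-1/2}\mathcal K$, where $\mathcal K_{abc}=E_\theta(s_as_bs_c)$ is the standardized third cumulant. The loglikelihood is concave, so Theorem 4.3 gives

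$$\bar E\Delta_1(p)\le\frac C{\sqrt t}\int\{(|\mathcal K|+|\operatorname{tr}\mathcal K|)\,\xi+|J^{-1/2}\nabla\xi|\}\,d\theta .$$

The constant is the same for all families and dimensions, and the prior may be multimodal.

### 6.3. Grouped lifetimes

Each of $t$ independent units is assigned to one of $k$ groups uniformly at random. A unit in group $j$ has an exponential lifetime with rate $e^{\theta_j}$. Under the prior, the $e^{\theta_j}$ are independent standard exponential variables.

Here $J=I_k/k$. For a unit in group $j$,

$$s=\sqrt k\,(1-U)e_j,\qquad H=-kUe_je_j',$$

where $U$ is standard exponential and $e_j$ is the $j$th coordinate vector. So (13) holds with $M=3$, and $\int|J^{-1/2}\nabla\xi|\le k$. Corollary 4.2 gives $\bar E\Delta(p)\le930\,k/\sqrt t$. We show that for every data set,

$$\Delta(p)\ge c\min(1,k/\sqrt t).\tag{14}$$

Let $\alpha_j$ be one plus the size of group $j$. Under the posterior, the $\theta_j$ are independent translates of $\log\Gamma_j$, where $\Gamma_j$ is gamma with shape $\alpha_j$. In particular, $p$ is log-concave.

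Let $p^*$ be the law of $(2\theta^{(1)}+2\theta^{(2)}-\theta^{(3)})/3$ for three independent draws from $p$. This operation fixes every normal law, so $\mathrm{TV}(p,p^*)\le4\Delta_1(p)$. In each coordinate it preserves the first two cumulants and multiplies the third by $5/9$.

For shape $\alpha$, the centred variable $\sqrt\alpha\log\Gamma$ has variance tending to 1 and third cumulant asymptotic to $-\alpha^{-1/2}$. The fourth derivative of its log characteristic function is $O(1/\alpha)$ uniformly on the real line. Comparing characteristic functions at 1 shows that the $j$th marginals of $p$ and $p^*$ are at distance at least $c\alpha_j^{-1/2}$ when $\alpha_j$ is large. The same holds for the finitely many remaining values of $\alpha_j$, because the third cumulants differ.

Kontorovich (2024, Theorem 1) proves that two product measures whose marginals are at distances $d_j$ are at distance at least $c\min\{1,(\sum d_j^2)^{1/2}\}$. His statement is for finite spaces, which suffices after each coordinate is reduced to an indicator. With Theorem 4.2(a), it gives

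$$\Delta(p)\ge c\min\Big\{1,\Big(\sum_j\alpha_j^{-1}\Big)^{1/2}\Big\}.\tag{15}$$

Since $\sum\alpha_j^{-1}\ge k^2/(t+k)$, (14) follows. The rate in Corollary 4.2 is therefore optimal.

Finally, suppose that all $\alpha_j$ equal $\alpha$, and take $\Sigma=I_k/\alpha$ and $m=\theta+\Sigma\nabla\log p$. Then $r=0$, $S=0$ and $A=\operatorname{diag}(1-\Gamma_j/\alpha)$, so $\delta\le(k/\alpha)^{1/2}$. By (15), $\Delta(p)\ge c\min(1,\delta)$. Theorem 4.1 is thus sharp up to a constant in every dimension.

Moreover, $E\|A\|\le(\sum_jEA_{jj}^4)^{1/4}\le(9k/\alpha^2)^{1/4}$. For $\alpha=k\to\infty$ this tends to zero while $\Delta(p)\ge c$. Hence the Frobenius norm in (3) cannot be replaced by the spectral norm.
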